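\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{mathptmx,amsmath,amssymb,enumerate}

\def\rar{\rightarrow}
\def\lrar{\leftrightarrow}
\def\HHT{\mathbf{HHT}}
\def\SQ{\mathbf{SQHT}^{=}}
\def\bS{\mathbf{S}}
\def\ACA{\mathbf{ACA}_0}
\def\ZZ{\mathbf{Z}_2}
\def\DCA{\mathrm{DCA}}
\def\Ind{\mathrm{Ind}}
\def\TI{\mathrm{TI}}
\def\hgt{\mathrm{ht}}
\def\cH{\mathcal{H}}
\def\bx{\mathbf{x}}
\def\bu{\mathbf{u}}
\def\CK{\omega_1^{\mathrm{CK}}}
\def\nq{{\sim}}
\newcommand{\stage}[1]{\Pi{\uparrow}#1}
\newenvironment{named}[1]
  {\par\medskip\noindent{\bf #1.}\ \begingroup\slshape}{\endgroup\par\medskip}
\newenvironment{pf}
  {\par\noindent{\bf Proof.}\ }{\hfill$\Box$\par\medskip}
\newcommand{\example}[1]{\par\medskip\noindent{\bf Example #1.}\ }

\title{\bf Which Infinitary Formulas Have Finite First-Order Proofs?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
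\maketitle

\begin{abstract}
Strong equivalence of answer set programs amounts to the validity of an
infinitary propositional formula in the logic of here-and-there. Harrison,
Lifschitz and Michael showed that such a formula is valid whenever it is an
instance of a first-order theorem of one of three finite deductive systems. We
determine the exact scope of their method when instances, under arbitrary and
possibly noncomputable substitutions, may be combined by finitely many
applications of modus ponens. A formula has a proof of this kind if and only if
it has a closed tableau of height less than an ordinal that depends only on the
system. That ordinal is $\omega$ for their first two systems, $\varepsilon_0$
for the first system with first-order induction added, and the proof-theoretic
ordinal of second-order arithmetic for the third. If all Herbrand-valid
first-order formulas over countable signatures are added as axioms, it is the
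first nonrecursive ordinal. As an application, we give a six-rule program and a
redundant fact whose redundancy cannot be proved in this way by first-order
induction, whatever substitutions are used.
\end{abstract}

\section{Introduction}\label{sec:intro}

An answer set program with local variables can be understood as an infinitary
propositional formula (Truszczynski 2012; Gebser et al.\ 2015). Two such
formulas are strongly equivalent exactly when their equivalence is HT-valid,
that is, valid in the logic of here-and-there (Harrison et al.\ 2017). The
complete deductive system given in that paper has rules with infinitely many
premises. So do the complete systems for programs with arithmetic and counting
due to Fandinno and Lifschitz (2023, 2025).

Harrison, Lifschitz and Michael (2016) proposed a way to use finite proofs
instead. Take a first-order theorem, replace its quantifiers by conjunctions and
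disjunctions over all ground terms, and substitute infinitary formulas for the
ground atoms. The result is called an instance of the theorem. Thus
\begin{equation}\label{ind}
F_0\land\bigwedge_{i\geq0}(F_i\rar F_{i+1})\ \lrar\ \bigwedge_{i\geq0}F_i
\end{equation}
is an instance of
$$P(a)\land\forall x(P(x)\rar P(s(x)))\ \lrar\ \forall xP(x).$$
They introduced three systems, $\HHT$, $\HHT^2$ and $\HHT^2+\DCA$, and proved
that all instances of their first-order theorems are HT-valid.

Which HT-valid formulas can be established by this method?

Incompleteness results for first-order systems, such as the one proved by
Lifschitz (2021) for here-and-there with arithmetic, do not answer this
question. An infinitary formula can be connected with first-order formulas in
many ways, and if the obvious first-order formula is unprovable then another may
still do the job. We need an invariant of the infinitary formula itself.

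Some way of combining instances must be allowed, because an irregular
conjunction of trivial formulas need not be an instance of any theorem (Harrison
et al.\ 2016, Section~8). We allow only modus ponens. A \emph{finite proof} will
be a finite sequence of formulas, each of them an instance of a first-order
theorem or a consequence of two earlier ones by modus ponens. As in the original
method, substitutions are not required to be computable.

The invariant turns out to be the \emph{height} of the formula, the least
ordinal height of a closed tableau for it. We show that a formula, of any
cardinality, has a finite proof if and only if its height is less than the
threshold in the following table.

\begin{center}
\begin{tabular}{ll}
System & Threshold\\\hline
$\HHT$ or $\HHT^2$ & $\omega$\\
$\HHT$ with first-order induction & $\varepsilon_0$\\
$\HHT^2+\DCA$ & the ordinal of second-order arithmetic\\
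$\HHT$ with all Herbrand-valid first-order & \\
\quad formulas over countable signatures & $\CK$, the first nonrecursive ordinal
\end{tabular}
\end{center}

It follows, for instance, that first-order induction suffices for every strong
equivalence between programs whose ground rules are finite and of bounded rank.
With one local variable it no longer suffices, and neither does any sound
recursively enumerable set of additional first-order axioms over a finite
signature. The equivalence between the constraint $\{p(X)\}0$ and the
conditional literal $\bot:p(X)$, as formalized by Harrison, Lifschitz and
Truszczynski (2015) over an infinite domain, has no finite proof in any system
in the table.

The closest earlier work outside logic programming is in ordinal analysis.
Height is a counterpart of the truth complexity of $\Pi^1_1$ sentences (Pohlers
2009). Kreisel observed that adding true $\Sigma^1_1$ sentences to a theory does
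not change its ordinal (see Rathjen 1999). Walsh (2023) showed that, for
arithmetically definable $\Pi^1_1$-sound extensions of $\ACA$, comparing
ordinals is the same as comparing the $\Pi^1_1$ sentences provable from true
$\Sigma^1_1$ hypotheses. We borrow this idea, with substitutions in the role of
those hypotheses. Our formulas, however, need not be definable or countable, the
logic is not classical, the basic system contains no arithmetic, and the
hypotheses must themselves be obtained from instances. Instances also resemble
the translation of Paris and Wilkie (1985), and simulating a calculus by means
of its soundness statement is an idea of Cook (1975).

Section~\ref{sec:review} recalls the definitions that we need, and
Section~\ref{sec:heights} introduces finite proofs and heights. The main theorem
is stated in Section~\ref{sec:main}, extended to stronger axioms in
Section~\ref{sec:strong}, and applied to programs in Section~\ref{sec:programs}.
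Proofs are collected in Section~\ref{sec:proofs}.

\section{Infinitary Formulas and Instances}\label{sec:review}

Except for the schema $\Ind$ and the discussion of two-world models, the
material in this section comes from Harrison et al.\ (2016).

\subsection{Infinitary Formulas}

Infinitary formulas are built from atoms by forming $F\rar G$, $\cH^\land$ and
$\cH^\lor$. Here $\cH$ is any set of formulas that is \emph{bounded}: the ranks
(nesting depths) of its members have a finite upper bound. So every formula has
finite rank. The expressions $F\land G$, $F\lor G$, $\top$, $\bot$ and $\neg F$
stand for $\{F,G\}^\land$, $\{F,G\}^\lor$, $\emptyset^\land$, $\emptyset^\lor$
and $F\rar\bot$.

There are two worlds, $h<t$. An HT-interpretation $I$ consists of sets of atoms
$I^h\subseteq I^t$. An atom holds at $w$ if it belongs to $I^w$. The formula
$\cH^\land$ holds at $w$ if all members of $\cH$ do, and $\cH^\lor$ holds at $w$
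if some member does. The formula $F\rar G$ holds at $w$ if $G$ holds at every
$w'\geq w$ at which $F$ holds. Whatever holds at $h$ holds at $t$. A formula is
\emph{HT-valid} if it holds at $h$ in every HT-interpretation.

\subsection{Instances}

Every first-order signature is assumed to have an object constant. Object
constants count as function constants. Some unary predicate constants may be
designated as \emph{restrictors}, and used in quantifiers
$\forall(x_1{:}R_1,\dots,x_n{:}R_n)$ and $\exists(x_1{:}R_1,\dots,x_n{:}R_n)$.
For the purposes of provability and satisfaction, these abbreviate quantifiers
relativized to $R_1(x_1)\land\dots\land R_n(x_n)$.

A \emph{substitution} $\psi$ assigns infinitary formulas of bounded rank to the
ground atoms $P(\bu)$. The value must be $\top$ or $\bot$ when $P$ is a
restrictor. The \emph{instance} $\psi A$ of a closed first-order formula $A$ is
defined as follows:
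\begin{itemize}
\item $\psi$ commutes with $\bot$, $\land$, $\lor$, $\rar$;
\item $\psi(u=v)$ is $\top$ if the ground terms $u$, $v$ are identical, and
$\bot$ if not;
\item $\psi\forall xB(x)$ is the conjunction of the formulas $\psi B(u)$ for all
ground terms $u$;
\item $\psi\forall(x_1{:}R_1,\dots,x_n{:}R_n)B(\bx)$ is the conjunction of the
formulas $\psi B(\bu)$ for all tuples $\bu$ with
$\psi R_1(u_1)=\dots=\psi R_n(u_n)=\top$;
\item existential quantifiers give disjunctions in the same way.
\end{itemize}

\subsection{Deductive Systems}

The system $\SQ$ is first-order intuitionistic logic with equality and the axioms
$$A\lor(A\rar B)\lor\neg B,\qquad \exists x(A\rar\forall xA),\qquad
x=y\lor x\neq y.$$
The system $\HHT$ adds Clark's equality axioms. They say that function constants
are injective and have disjoint ranges, and that no term properly containing $x$
equals $x$. The system $\HHT^2$ adds predicate and function variables with their
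quantifier postulates, comprehension $\exists p\forall\bx(p(\bx)\lrar A)$ for
$p$ not free in $A$, and the choice axioms
$\forall\bx\exists y\,p(\bx,y)\rar\exists f\forall\bx\,p(\bx,f(\bx))$.

For a signature with finitely many function constants, $\DCA$ is the axiom
$$\forall p\Big(\bigwedge_f\forall\bx\big(p(x_1)\land\dots\land p(x_n)\rar
p(f(\bx))\big)\rar\forall x\,p(x)\Big),$$
where $f$ ranges over the function constants. By $\Ind$ we denote the schema of
first-order induction, obtained by dropping $\forall p$ and replacing $p$ with a
first-order formula. For all other signatures, $\HHT+\Ind$ and $\HHT^2+\DCA$
will mean $\HHT$ and $\HHT^2$. A \emph{theorem} of a system is always a provable
closed \emph{first-order} formula, possibly with restrictors.

A \emph{two-world model} has a single nonempty domain, a single interpretation of
the function constants, and two extents $P_h\subseteq P_t$ for each predicate
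constant $P$. Equality is identity. Connectives are evaluated as above, and
quantifiers range over the domain. The model satisfies a formula if the formula
holds at $h$. We will use the completeness theorem of Lifschitz, Pearce and
Valverde (2007): in a countable signature, a closed formula is derivable in
$\SQ$ from a set of closed formulas if and only if it is satisfied by all
two-world models of that set.

A two-world model is also a classical structure with predicates $P_h$ and $P_t$.
By writing out the definition of satisfaction we get a classical formula $A^w$
which says that $A$ holds at $w$ (cf.\ Pearce et al.\ 2001).

A model is \emph{Herbrand} if its domain is the set of ground terms and each
ground term denotes itself. A closed formula is \emph{HHT-valid} if all Herbrand
two-world models satisfy it. By the Soundness and Lifting Lemmas of Harrison et
al.\ (2016), the theorems of the systems above are HHT-valid, and instances of
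HHT-valid formulas are HT-valid.

\section{Finite Proofs and Heights}\label{sec:heights}

A \emph{finite proof} of an infinitary formula $F$ in a system is a finite
sequence of infinitary formulas, ending with $F$, in which each member is an
instance of a theorem of the system or follows from two earlier members by modus
ponens. Each instance may use its own signature and substitution.

\example1 For any bounded sets $\cH_1$ and $\cH_2$, the formula
$$\cH_1^\land\rar(\cH_2^\land\rar(\cH_1\cup\cH_2)^\land)$$
has a finite proof in $\HHT$. Consider the theorem
$$\forall(x{:}R)(R_1(x)\lor R_2(x))\rar\big(\forall(x{:}R_1)P(x)\rar
(\forall(x{:}R_2)P(x)\rar\forall(x{:}R)P(x))\big).$$
Choose $\psi$ so that $R_1$ and $R_2$ select disjoint sets of constants, which
$P$ maps onto $\cH_1$ and $\cH_2$, and so that $R$ selects their union. The
instance of the antecedent is also the instance of the theorem
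$\forall(x{:}R)(R(x)\lor\bot)$. It remains to apply modus ponens.

\medskip
Heights are defined by means of signed tableaux, similar to those used for finite
formulas by Pearce et al.\ (2000). An \emph{assertion} is an expression $+wF$
(``$F$ holds at $w$'') or $-wF$ (``$F$ does not hold at~$w$''). The following
table describes the \emph{moves} on each assertion and the \emph{outcomes} of
each move. There are no moves on assertions about atoms.

\begin{center}
\begin{tabular}{lll}
Assertion & Moves & Outcomes of the move\\\hline
$+w\cH^\land$ & one for each $G\in\cH$ & $\{+wG\}$\\
$-w\cH^\land$ & one & $\{-wG\}$, for each $G\in\cH$\\
$+w\cH^\lor$ & one & $\{+wG\}$, for each $G\in\cH$\\
$-w\cH^\lor$ & one for each $G\in\cH$ & $\{-wG\}$\\
$+w(G\rar K)$ & one for each $w'\geq w$ & $\{-w'G\}$ and $\{+w'K\}$\\
$-w(G\rar K)$ & one & $\{+w'G,\,-w'K\}$, for each $w'\geq w$
\end{tabular}
\end{center}

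An assertion about a nonatomic formula is true in an interpretation if and only
if every move on it has an outcome consisting of true assertions.

A finite set $\Gamma$ of assertions is \emph{closed} if it contains $+wp$ and
$-w'p$ for an atom $p$ and worlds $w\leq w'$. For an ordinal $\alpha$, the set
$\Gamma$ is \emph{$\alpha$-refutable} if it is closed, or if there is a move on
one of its members such that, for every outcome $\Delta$, the set
$\Gamma\cup\Delta$ is $\beta$-refutable for some $\beta<\alpha$. This property is
preserved when $\alpha$ increases. The \emph{height} $\hgt(F)$ is the least
$\alpha$ such that $\{-hF\}$ is $\alpha$-refutable. If there is none then
$\hgt(F)=\infty$, which we regard as greater than all ordinals.

\section{Main Theorem}\label{sec:main}

By $\ZZ$ we denote classical second-order arithmetic, and by $\ACA$ its subsystem
with arithmetical comprehension (Simpson 2009). An \emph{arithmetical theory}
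will mean a set $\bS$ of true sentences of second-order arithmetic that includes
the axioms of $\ACA$. Its \emph{proof-theoretic ordinal} $|\bS|$ is the supremum
of the order types of the primitive recursive orderings that $\bS$ proves to be
well-orderings. We use three standard facts (Rathjen 1999; Pohlers 2009):
$|\ACA|=\varepsilon_0<|\ZZ|$; if $\bS$ is recursively enumerable then
$|\bS|<\CK$; and if $\bS$ contains all true sentences then $|\bS|=\CK$.

\begin{named}{Main Theorem}
For any infinitary formula $F$,
\begin{enumerate}[(a)]
\item $F$ has a finite proof in $\HHT$ iff it has a finite proof in $\HHT^2$ iff
$\hgt(F)<\omega$;
\item $F$ has a finite proof in $\HHT+\Ind$ iff $\hgt(F)<\varepsilon_0$;
\item $F$ has a finite proof in $\HHT^2+\DCA$ iff $\hgt(F)<|\ZZ|$.
\end{enumerate}
\end{named}

\example2 Let $\cH_1$ and $\cH_2$ be bounded sets of finite formulas, such as the
groundings of two programs without local variables. If
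$\cH_1^\land\lrar\cH_2^\land$ is HT-valid then it has a finite proof in
$\HHT+\Ind$.

Indeed, take a world $w$ and $G\in\cH_2$. By compactness, $-wG$ is incompatible
with finitely many of the assertions $+wK$, $K\in\cH_1$. Those finitely many
assertions generate finitely many moves. After all of these moves have been made,
every remaining branch is closed, since otherwise it would define an
interpretation making its assertions true. Thus $\{+w\cH_1^\land,-wG\}$ is
$n$-refutable for some finite $n$, and
$\hgt(\cH_1^\land\rar\cH_2^\land)\leq\omega+1$. The converse implication is
treated in the same way.

\example3 Harrison et al.\ (2015, Example~7) compare $\{p(X)\}0$ with
$\bot:p(X)$. One half of the equivalence that they prove is the HT-valid formula
\begin{equation}\label{card}
\bigwedge_{\emptyset\neq D\subseteq C}
\Big(\bigwedge_{c\in D}p(c)\rar\bigvee_{c\in C\setminus D}p(c)\Big)
\ \rar\ \bigwedge_{c\in C}\neg p(c).
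\end{equation}
If $C$ is infinite then the height of (\ref{card}) is $\infty$, because we can
answer every move with an outcome and never reach a closed set. Always choose the
world $t$. At an implication in the antecedent, choose a side whose index set,
$D$ or $C\setminus D$, is infinite. When a member of an infinite conjunction or
disjunction is to be chosen, take a $c$ such that no assertion about $p(c)$ or
$\neg p(c)$ has been made yet. Consequently (\ref{card}) has no finite proof in
any of the systems of this section or the next.

\section{Including Stronger Axioms}\label{sec:strong}

Any HHT-valid formula can be soundly added to $\HHT$. If the signature of $A$ is
primitive recursive (for instance, finite), then ``$A$ is HHT-valid'' is a
$\Pi^1_1$ sentence of second-order arithmetic. It says that $A^h$ is true for all
relations $P_h\subseteq P_t$ on the codes of ground terms. For an arithmetical
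theory $\bS$, let $\HHT[\bS]$ be the system whose theorems are
\begin{itemize}
\item the theorems of $\HHT$, over arbitrary signatures, and
\item the closed first-order formulas over primitive recursive signatures whose
HHT-validity is provable in $\bS$.
\end{itemize}

\begin{named}{Main Theorem for $\HHT[\bS]$}
For any arithmetical theory $\bS$, an infinitary formula $F$ has a finite proof
in $\HHT[\bS]$ iff $\hgt(F)<|\bS|$.
\end{named}

When $\bS$ consists of all true sentences, this gives the last line of the table
in the introduction.\footnote{Let $A$ be a formula over any countable signature.
The ground terms whose main symbol does not occur in $A$ can be treated as new
object constants. This changes neither the instances of $A$ nor its
HHT-validity, and after renaming the signature is primitive recursive.}
Part (c) of the Main Theorem is explained by the next result, which is about
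ordinary first-order provability and involves no substitutions.

\begin{named}{Theorem on $\HHT^2+\DCA$}
A closed first-order formula over a signature with finitely many function
constants is provable in $\HHT^2+\DCA$ iff its HHT-validity is provable in $\ZZ$.
\end{named}

\section{Definite Programs}\label{sec:programs}

A \emph{definite program} is a set $\Pi$ of rules $B^\land\rar p$, where $p$ is
an atom and $B$ is a possibly infinite set of atoms. For an ordinal $\delta$, let
$\stage\delta$ be the set of heads of the rules such that
$B\subseteq\stage\gamma$ for some $\gamma<\delta$. The union of these sets is the
least model of $\Pi$. Any subset $D$ of the least model is redundant, in the
sense that
\begin{equation}\label{red}
\Pi^\land\lrar\Pi^\land\land D^\land
\end{equation}
is HT-valid. The \emph{stage} of $D$ is the least $\delta$ with
$D\subseteq\stage\delta$.

\begin{named}{Theorem on Definite Programs}
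Let $D$ be a subset of the least model of a definite program $\Pi$. In each of
the systems of Sections~\ref{sec:main} and~\ref{sec:strong}, formula (\ref{red})
has a finite proof iff the stage of $D$ is less than the threshold of the system
($\omega$, $\varepsilon_0$, $|\ZZ|$ or $|\bS|$).
\end{named}

\example4 For the program consisting of $\top\rar p_0$ and the rules
$\{p_i\}^\land\rar p_{i+1}$, the set of all atoms has stage $\omega$. In this
case (\ref{red}) follows by modus ponens from (\ref{ind}), with $p_i$ as $F_i$,
and instances of intuitionistic theorems. So (\ref{ind}) has in general no finite
proof in $\HHT^2$. It does have one in $\HHT+\Ind$.

\example5 Let $\Pi$ consist of the ground instances of the following rules, with
all variables ranging over the terms built from a constant $a$ and a binary
symbol $f$:
\begin{align*}
&p(a,a),\\
&p(a,f(Y,a))\leftarrow p(Y,a),\\
&p(a,f(X,f(Y,C)))\leftarrow\textstyle\bigwedge_N q(N,X,Y,C),\\
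&p(f(X,Y),C)\leftarrow p(X,f(Y,C)),\\
&q(a,X,Y,C)\leftarrow p(Y,C),\\
&q(f(M,N),X,Y,C)\leftarrow q(N,X,f(X,Y),C).
\end{align*}
The only local variable is $N$ in the third rule. Let $D$ consist of the ground
instances of the fact $p(X,a)$. We show that $D$ has stage $\varepsilon_0$. Its
redundancy therefore has a finite proof in $\HHT^2+\DCA$, but none in
$\HHT+\Ind$.

The program is a version of the hydra game (Kirby and Paris 1982). Define
$$
\begin{array}{lll}
o(a)=0, & \ell(a)=0, & g_a(\xi)=\xi,\\
o(f(x,y))=o(y)+\omega^{o(x)},\quad & \ell(f(m,n))=\ell(n)+1,\quad &
g_{f(y,c)}(\xi)=g_c(o(y)+\omega^\xi).
\end{array}
$$
The range of $o$ is $\varepsilon_0$. Each $g_c$ is strictly increasing and
continuous, and maps $\varepsilon_0$ into itself. Give $p(x,c)$ the value
$g_c(o(x))$, and give $q(n,x,y,c)$ the value
$g_c(o(y)+\omega^{o(x)}\cdot\ell(n))$.

Every atom is the head of exactly one ground rule. In the first three rules, the
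value of the head is the least ordinal above the values of the body atoms. (In
the third it is $g_c(o(y)+\omega^{o(x)+1})$.) The last three rules preserve the
value. They can be followed from head to body only finitely many times in a row,
since each shortens the first argument or passes from $q$ to $p$. By induction,
an atom of value $\nu$ belongs to $\stage{(\omega\cdot(\nu+1))}$ and not to
$\stage\nu$. Hence the stage of $D$ is $\varepsilon_0$.

\example6 For every recursively enumerable arithmetical theory $\bS$ there is a
finite program with one local variable, and a redundant fact, such that
(\ref{red}) has no finite proof in $\HHT[\bS]$. The construction is familiar
from the study of countable nondeterminism (Apt and Plotkin 1986).

Take a recursive well-ordering $\prec$ of the natural numbers of type at least
$|\bS|$. Take a register machine that decides whether $y\prec x$ and halts with
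$x$, $y$ back in its first two registers. Write numbers as $s^n(a)$, and
introduce a predicate $m_i$ for each state $i$. Each instruction is expressed by
one or two rules that derive the atom for a configuration from the atom for the
next configuration. Add the rules
$$p(X)\leftarrow\textstyle\bigwedge_Y m_{\rm start}(X,Y,a,\dots,a),\qquad
m_{\rm yes}(X,Y,\mathbf{Z})\leftarrow p(Y),\qquad m_{\rm no}(X,Y,\mathbf{Z}).$$
All instances of $p(X)$ belong to the least model, and $p(x)$ enters it later
than $p(y)$ whenever $y\prec x$. So the set of these instances has stage at least
$|\bS|$.

This example applies to any recursively enumerable set of HHT-valid axioms over a
fixed primitive recursive signature, since the statements of their validity can
be added to $\ACA$.

\section{Proofs}\label{sec:proofs}

To obtain a finite proof from a tableau, we describe the tableau by a
substitution and prove its soundness by transfinite induction. For the converse,
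we pass from a finite proof to a nonstandard model in which the ordinals below
the height are not well-ordered. In that model the tableau has a saturated branch
that is not closed, and this branch falsifies one of the first-order theorems
used in the proof.

\subsection{Two Kinds of Finite Proofs in $\HHT$}

For a fixed $\psi$, the set of closed formulas $A$ such that $\psi A$ has a
finite proof in $\HHT$ is closed under derivability in $\HHT$. Indeed, if $A$ is
derivable from $A_1,\dots,A_n$ then $A_1\rar(\cdots\rar(A_n\rar A))$ is a
theorem. The two lemmas below provide members of this set.

\begin{named}{Constant Lemma}
Every HT-valid formula that contains no atoms has a finite proof in $\HHT$.
\end{named}

\begin{pf}
Since finite proofs are sound, it suffices to show by induction on rank that, for
every $E$ without atoms, $E$ or $\neg E$ has a finite proof. There are finitely
many formulas without atoms of each rank, so all conjunctions and disjunctions in
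$E$ are finite.

A finite conjunction of formulas with finite proofs has a finite proof: $\top$ is
an instance of $\forall(x{:}R)R(x)$, the singleton $\{G\}^\land$ is $G\land G$,
and Example~1 gives the rest. Furthermore, for $G\in\cH$ the formulas
$$\cH^\land\rar G,\qquad G\rar\cH^\lor,\qquad
\{\neg K:K\in\cH\}^\land\rar\neg\cH^\lor$$
are instances of $\forall xP(x)\rar P(c)$, $\;P(c)\rar\exists xP(x)$ and
$\forall(x{:}R)\neg P(x)\rar\neg\exists(x{:}R)P(x)$; the last one also when $\cH$
is empty. These facts settle the cases $E=\cH^\land$ and $E=\cH^\lor$. For an
implication, instances of intuitionistic propositional theorems suffice.
\end{pf}

Call a predicate constant \emph{rigid} for $\psi$ if $\psi$ maps all of its
ground atoms to $\top$ or $\bot$.

\begin{named}{Identity Lemma}
Let $R$ be a rigid predicate constant of positive arity. Suppose that
$\psi A(\bu)$ and $\psi B(\bu)$ are the same formula whenever
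$\psi R(\bu)=\top$. Then $\psi\,\forall\bx(R(\bx)\rar(A(\bx)\lrar B(\bx)))$ has a
finite proof in $\HHT$.
\end{named}

\begin{pf}
Let $K_{\bu}$ be $\psi(R(\bu)\rar(A(\bu)\lrar B(\bu)))$. The set of these
formulas is $\cH_1\cup\cH_2$, where the members of $\cH_1$ have the form
$\top\rar(G\lrar G)$ and those of $\cH_2$ have the form $\bot\rar G$. The
conjunctions $\cH_1^\land$ and $\cH_2^\land$ are instances of the theorems
$$\forall(x{:}R')(R'(x)\rar(P(x)\lrar P(x)))\quad\hbox{and}\quad
\forall(x{:}R')(\bot\rar P(x)).$$
By Example~1, $(\cH_1\cup\cH_2)^\land$ has a finite proof. Now apply modus ponens
to the instance of
$$\forall(x_1{:}R',\dots,x_n{:}R')P(\bx)\rar
\forall(x_1{:}R')\cdots\forall(x_n{:}R')P(\bx)$$
that maps every $R'(u)$ to $\top$ and $P(\bu)$ to $K_{\bu}$.
\end{pf}

\subsection{Classical Reasoning}

We use a form of the translation of Friedman (1978). Classical formulas are
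written with $\bot,\land,\rar,\forall$ only. Given a closed first-order formula
$Q$, write $\nq B$ for $B\rar Q$. For a classical formula $\varphi$ with
predicates $P_h,P_t$, let $\varphi^Q$ be obtained by replacing
\begin{itemize}
\item $\bot$ with $Q$;
\item $P_h(\ldots)$ with $\nq\nq P(\ldots)$, and $P_t(\ldots)$ with
$\nq\nq\neg\neg P(\ldots)$;
\item each equality, and each atom formed with a predicate variable, $B$, with
$\nq\nq B$.
\end{itemize}
A two-world model is \emph{critical for $Q$} if $Q$ fails at $h$ and, in
addition, either $Q$ holds at $t$ or $P_h=P_t$ for all $P$. By Her we denote the
formulas $\forall\bx(P_h(\bx)\rar P_t(\bx))$.

\begin{named}{Translation Lemma}
\begin{enumerate}[(a)]
\item If a set of closed first-order formulas has a two-world model that does not
satisfy $Q$, then it has one that is critical for $Q$.
\item In a model critical for $Q$, a first-order formula $\varphi$ is true of a
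tuple iff $\varphi^Q$ holds of that tuple at $h$. If the worlds differ then
$\varphi^Q$ holds of every tuple at $t$.
\item Let $A$ be a closed first-order formula over a signature with finitely many
function constants. If $A^h$ is classically derivable from Her, Clark's axioms
and $\Ind$, then $A$ is provable in $\HHT+\Ind$. If $A^h$ is derivable from Her,
Clark's axioms and $\DCA$ in classical second-order logic with predicate
variables and comprehension, then $A$ is provable in $\HHT^2+\DCA$.
\end{enumerate}
\end{named}

Part (c) resembles Theorem~3 of Fandinno and Lifschitz (2025). Their classical
theory has the translations of here-and-there induction axioms, whereas (c)
allows induction, or comprehension, for all classical formulas.

\medskip
\begin{pf}
(a) If $Q$ fails at $t$ too, replace each $P_h$ by $P_t$.

(b) If the worlds agree then evaluation is classical and $Q$ is false. Otherwise
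$Q$ holds at $t$, and by induction so does every $\varphi^Q$. Hence implications
between translated formulas are evaluated classically at $h$. Also $\nq B$ holds
at $h$ iff $B$ does not, and $\neg\neg P$ has extent $P_t$ at $h$. The claim
follows by induction on $\varphi$.

(c) Take $A$ as $Q$. By induction on $\varphi$, the formulas $Q\rar\varphi^Q$ and
$\nq\nq\varphi^Q\rar\varphi^Q$ are provable intuitionistically. So the
translation turns classical derivations, including the equality axioms, into
intuitionistic derivations. (In the presence of comprehension we may assume that
predicate quantifiers are instantiated by variables only.)

The translations of Her and of Clark's axioms are provable in $\HHT$. An axiom of
$\Ind$ is translated into an axiom of $\Ind$. The translation of comprehension
for $\varphi$ follows from comprehension for $\varphi^Q$, since
$\nq\nq\varphi^Q\lrar\varphi^Q$. The translation of $\DCA$ follows from $\DCA$
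and comprehension for $\nq\nq p(x)$. Thus $(A^h)^A$ is provable in the system in
question.

By (b), no model critical for $A$ satisfies $(A^h)^A$. By (a) and the
completeness theorem, $A$ is derivable from $(A^h)^A$ in $\SQ$.
\end{pf}

\noindent{\bf Proof of the Theorem on $\HHT^2+\DCA$.}
Fix a proof of $A$ in $\HHT^2+\DCA$. Let object variables range over codes of
ground terms, predicate variables over pairs of relations $X_h\subseteq X_t$, and
function variables over functions. Then, for each formula $B$ in the proof, $B^h$
and $B^t$ are formulas of second-order arithmetic, and the soundness argument can
be carried out in $\ZZ$ line by line. Comprehension for $B$ uses comprehension
for $B^h$ and $B^t$. Choice is verified at each world by taking least witnesses,
and $\DCA$ by induction on codes. Clark's axioms are elementary properties of the
coding, and the other postulates need only classical logic. So $\ZZ$ proves that
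$A$ is HHT-valid.

Conversely, assume that $\ZZ$ proves this. By the Translation Lemma, it is enough
to derive $A^h$ from Her, Clark's axioms and $\DCA$ in classical second-order
logic. If all function constants are object constants then $\DCA$ implies that
every element is one of them. This first-order sentence and Clark's axioms
describe the Herbrand universe up to isomorphism, so $A^h$ is derivable by
G\"odel's completeness theorem.

Otherwise, take an object constant $a$ and a function constant $g$ of positive
arity. By Clark's axioms, the least set that contains $a$ and is closed under
$x\mapsto g(x,\dots,x)$ satisfies Peano's axioms. With addition and
multiplication given by Dedekind's recursion theorem, this is an interpretation
of $\ZZ$. Recursion also defines the map that sends the code of a ground term to
its value. That map commutes with the function constants, is injective by Clark's
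axioms, and is onto by $\DCA$. By pulling $P_h$ and $P_t$ back along it we get a
Herbrand model in the sense of $\ZZ$. That model satisfies $A$, and $A^h$
follows.\hfill$\Box$

\medskip
We record two more consequences of the soundness argument.
\begin{enumerate}
\item[(S1)] Every theorem of $\HHT+\Ind$ is a theorem of $\HHT[\ACA]$. Indeed, in
a first-order proof all formulas $B^w$ are arithmetical, and $\Ind$ is verified
at each world by arithmetical induction.
\item[(S2)] $\HHT$ and $\HHT^2$ have the same theorems. Indeed, $\HHT^2$ is sound
for every two-world model of Clark's axioms, with second-order variables ranging
over all pairs $X_h\subseteq X_t$ and all functions. It remains to apply the
completeness theorem to the finitely many symbols used in a proof.
\end{enumerate}

\subsection{From Heights to Finite Proofs}

Let $\prec$ be a well-ordering of a set of natural numbers, and let $[m\prec n]$
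be $\top$ or $\bot$ according as $m\prec n$ or not. For a bounded sequence
$\mathbf G=(G_n)_{n\geq0}$, let $\TI(\prec,\mathbf G)$ be the formula
$$\bigwedge_{n\geq0}\Big(\bigwedge_{m\geq0}([m\prec n]\rar G_m)\rar G_n\Big)
\ \rar\ \bigwedge_{n\geq0}G_n.$$

\begin{named}{Reflection Lemma}
\begin{enumerate}[(a)]
\item If $\hgt(F)$ is finite then $F$ has a finite proof in $\HHT$.
\item If $\hgt(F)$ is less than the order type of $\prec$ then, for some bounded
$\mathbf G$, the formula $\TI(\prec,\mathbf G)\rar F$ has a finite proof in
$\HHT$.
\end{enumerate}
\end{named}

\begin{pf}
In case (a), let $\prec$ be the usual order. Write $|n|$ for the order type of
$\{m:m\prec n\}$. In both cases there is an $n_0$ with $|n_0|=\hgt(F)$.

\smallskip\noindent\emph{The substitution.}
Let $U$ be the disjoint union of four sets: the subformulas of $F$, the
assertions about them, the finite sets of these assertions, and the natural
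numbers. For each subformula $x$ of the form $\cH^\land$ or $\cH^\lor$ with
$\cH\neq\emptyset$, choose a map $e_x$ from $U$ onto $\cH$. Let $M$ be the
classical structure on $U$ with the following relations:
\begin{itemize}
\item the four parts of $U$, the last of them denoted by $\mathit{Nat}$;
\item $\mathit{Atom}$, $\mathit{Top}$, $\mathit{Bot}$, $\mathit{Con}$,
$\mathit{Dis}$, for atoms, $\top$, $\bot$, nonempty conjunctions and nonempty
disjunctions;
\item $\mathit{Imp}(x,y,z)$, for $x=(y\rar z)$, and $E(x,y,z)$, for $e_x(y)=z$;
\item ``$x$ is $+wy$'' and ``$x$ is $-wy$'' for each $w$, and membership in finite
sets of assertions;
\item $L(m,n)$, for $m\prec n$, and $\mathit{Ref}(n,\Gamma)$, for ``$\Gamma$ is
$|n|$-refutable.''
\end{itemize}
Take the signature whose function constants are the elements of $U$, used as
object constants. Its predicate constants are those of $M$, with $\mathit{Nat}$ a
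restrictor, and two more, $T$ and $T'$. Let $\psi$ map the atoms in the language
of $M$ to their truth values $\top$, $\bot$. Put $\psi T(x)=x$ for subformulas
$x$, put $\psi T'(x,y)=e_x(y)$ when $e_x$ is defined, and map the remaining atoms
to $\bot$. Let $Q$ be $T(F)$, so that $\psi Q=F$.

Let $\Theta$ consist of all sentences true in $M$ that use no constants other
than $F$, $\{-hF\}$ and the natural numbers, together with the universal closures
of the formulas
\begin{equation}\label{tarski}
\begin{array}{ll}
\mathit{Top}(x)\rar(T(x)\lrar\mathit{Top}(x)),&
\mathit{Bot}(x)\rar(T(x)\lrar\bot),\\
\mathit{Con}(x)\rar(T(x)\lrar\forall y\,T'(x,y)),\quad&
\mathit{Dis}(x)\rar(T(x)\lrar\exists y\,T'(x,y)),\\
E(x,y,z)\rar(T'(x,y)\lrar T(z)),&
\mathit{Imp}(x,y,z)\rar(T(x)\lrar(T(y)\rar T(z))).
\end{array}
\end{equation}
For every $A\in\Theta$, the formula $\psi A$ has a finite proof in $\HHT$. For
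the sentences true in $M$ this follows from the Constant Lemma, and for
(\ref{tarski}) from the Identity Lemma.

\smallskip\noindent\emph{Soundness of tableaux.}
Consider any two-world model $J$ of $\Theta$. Since $\Theta$ contains the law of
excluded middle for the predicates of $M$, they have the same extents in both
worlds, and they form a structure elementarily equivalent to $M$. So it makes
sense to speak of formulas, assertions, moves and outcomes in $J$. The members of
a conjunction or disjunction $x$ are the $z$ with $\exists yE(x,y,z)$. By
(\ref{tarski}), $T_h$ and $T_t$ obey the clauses in the definition of
satisfaction for conjunctions, disjunctions and implications.

Call $+wy$ \emph{correct} if $T_w(y)$, and call $-wy$ correct if not $T_w(y)$.
Then every move on a correct assertion has an outcome consisting of correct
assertions. Let $\varphi(n)$ be the classical first-order formula
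\begin{quote}
every $\Gamma$ with $\mathit{Ref}(n,\Gamma)$ has a member that is not correct.
\end{quote}
We claim that, for each $n$ in the extent of $\mathit{Nat}$ in $J$,
\begin{equation}\label{prog}
\hbox{if $\varphi(m)$ for all $m$ with $L(m,n)$, then $\varphi(n)$.}
\end{equation}
Suppose that $\mathit{Ref}(n,\Gamma)$ and all members of $\Gamma$ are correct. As
$T_h\subseteq T_t$, the set $\Gamma$ is not closed. By a sentence true in $M$,
there is a move on a member of $\Gamma$ such that each outcome $\Delta$ satisfies
$\mathit{Ref}(m,\Gamma\cup\Delta)$ for some $m$ with $L(m,n)$. One of these
outcomes consists of correct assertions, and for the corresponding $m$ the
formula $\varphi(m)$ fails. This proves (\ref{prog}).

Since $\mathit{Ref}(n_0,\{-hF\})$ belongs to $\Theta$, the model $J$ satisfies
$Q$ as soon as $\varphi(n_0)$ is true in it.

\smallskip\noindent\emph{Part (a).}
For each natural number $n$, a sentence in $\Theta$ says that the predecessors of
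$n$ are $0,\dots,n-1$. So finitely many applications of (\ref{prog}) give
$\varphi(n_0)$. Every model of $\Theta$ thus satisfies $Q$. By the completeness
theorem $Q$ is derivable from $\Theta$, and $F=\psi Q$ has a finite proof.

\smallskip\noindent\emph{Part (b).}
Let $C$ be the formula
$$\forall(x{:}\mathit{Nat})\big(\forall(y{:}\mathit{Nat})
(L(y,x)\rar\varphi^Q(y))\rar\varphi^Q(x)\big)\rar
\forall(x{:}\mathit{Nat})\varphi^Q(x).$$
Then $\psi C=\TI(\prec,\mathbf G)$ for the bounded sequence
$G_n=\psi\varphi^Q(n)$. It suffices to derive $Q$ from $\Theta\cup\{C\}$. If this
is impossible then, by the completeness theorem and part (a) of the Translation
Lemma, $\Theta\cup\{C\}$ has a model critical for $Q$. By (\ref{prog}) and part
(b) of that lemma, this model satisfies the antecedent of $C$. So it satisfies
$\varphi^Q(n_0)$. Then $\varphi(n_0)$ is true and $Q$ is satisfied, a
contradiction.
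\end{pf}

\begin{named}{Induction Lemma}
Let $\prec$ be a primitive recursive well-ordering and $\mathbf G$ a bounded
sequence. The formula $\TI(\prec,\mathbf G)$ has a finite proof
\begin{enumerate}[(a)]
\item in $\HHT[\bS]$, if the arithmetical theory $\bS$ proves that $\prec$ is a
well-ordering;
\item in $\HHT^2+\DCA$, if $\ZZ$ proves that $\prec$ is a well-ordering;
\item in $\HHT+\Ind$, if $\prec$ is a proper initial segment of the standard
ordering of type $\varepsilon_0$.
\end{enumerate}
\end{named}

\begin{pf}
Use the function constants $a$, $s$ and the predicate constants $\mathit{Plus}$,
$\mathit{Times}$, $L$, $P$. Let $B$ be a sentence saying that the first three
predicates obey the law of excluded middle, that $\mathit{Plus}$ and
$\mathit{Times}$ are graphs of total functions satisfying the recursion equations
for addition and multiplication, and that $L$ is equivalent to the arithmetical
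definition of $\prec$. Let $A$ be
$$B\rar\big(\forall x(\forall y(L(y,x)\rar P(y))\rar P(x))\rar
\forall xP(x)\big).$$
Let $\psi$ map $P(s^n(a))$ to $G_n$, and the other atoms to their intended truth
values. Then $\psi A$ is $\psi B\rar\TI(\prec,\mathbf G)$, and $\psi B$ has a
finite proof by the Constant Lemma. It remains to show that $A$ is a theorem.

Suppose that $B$ and $\forall x(\forall y(L(y,x)\rar P(y))\rar P(x))$ hold at a
world $w$ of a two-world model. Then $\mathit{Plus}$, $\mathit{Times}$ and $L$
have the same extents at all worlds $w'\geq w$, and these extents satisfy $B$
classically. Moreover, $P_w$ contains every element all of whose
$L_w$-predecessors it contains. To see that the model satisfies $A$, we need to
conclude in each such case that $P_w$ is the whole domain.

In a Herbrand model, $B$ forces $L_w$ to be $\prec$, provably in $\ACA$. So under
the assumption of (a), $\bS$ proves that $A$ is HHT-valid. This gives (a), and
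(b) follows by the Theorem on $\HHT^2+\DCA$.

For (c), take a model that classically satisfies Clark's axioms and $\Ind$. The
extents at $w$ then form a model of Peano arithmetic with induction for formulas
involving $P_w$. That theory proves transfinite induction along every proper
initial segment of the standard ordering of type $\varepsilon_0$ (Gentzen 1943).
So $A^h$ is true. By G\"odel's completeness theorem and the Translation Lemma,
$A$ is provable in $\HHT+\Ind$.
\end{pf}

The last two lemmas show that, in each of our systems, every formula whose height
is below the threshold has a finite proof.

\subsection{From Finite Proofs to Heights}

Fix a finite proof of $F$ and an infinite ordinal $\lambda\leq\hgt(F)$. Let
$\psi_1A_1,\dots,\psi_kA_k$ be the instances used in the proof, and let $U_i$ be
the set of ground terms in the signature of $A_i$. Call $i$ \emph{basic} if $A_i$
is a theorem of $\HHT$, and in that case fix a proof of $A_i$ in $\HHT$.

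Let $\mathcal B_i$ consist of the subformulas of $A_i$ and of an atom $P(\bx)$
with distinct variables for each predicate constant $P$ in $A_i$, restrictors
included. Let $V$ consist of $\top$, $\bot$, and all subformulas of the lines of
the finite proof and of the formulas $\psi_iB(\bu)$ with $B\in\mathcal B_i$. The
ranks in $V$ are bounded by a number $r$. Form a many-sorted structure $M$, in a
finite language, with the following components:
\begin{itemize}
\item the set $V$, with relations giving the kind and the immediate parts of each
formula, and with constants for $\top$, $\bot$ and the lines of the proof;
\item the sets $U_i$, with the function constants that occur in $A_i$ or in its
chosen proof, and the maps $f_{i,B}(\bu)=\psi_iB(\bu)$ for $B\in\mathcal B_i$;
\item the assertions about $V$, with their signs, worlds and formulas, and the
finite sets of assertions, with membership and a constant for $\{-hF\}$;
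\item the ordinals below $\lambda$ with their order $<$, and the relation
$\mathit{Open}(\beta,\Gamma)$, for ``$\Gamma$ is not $\beta$-refutable.''
\end{itemize}
Let $\theta$ be the conjunction of the following first-order properties of $M$.
\begin{enumerate}[(i)]
\item Each formula is exactly one of the following: an atom, a conjunction, a
disjunction, or an implication with a unique antecedent and consequent. No chain
of immediate parts has more than $r$ steps. The formulas $\top$ and $\bot$ are an
empty conjunction and an empty disjunction. There is exactly one assertion for
each sign, world and formula.
\item Each line is a value $f_{i,A_i}$ or follows by modus ponens, as specified
in the given proof.
\item The maps $f_{i,B}$ obey the clauses in the definition of an instance. For
an atomic subformula $B$ with predicate constant $P$, the map $f_{i,B}$ is
$f_{i,P(\bx)}$ applied to the values of the argument terms. For restrictors the
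values are $\top$ and $\bot$.
\item For basic $i$, the Clark axioms used in the chosen proof of $A_i$ hold in
$U_i$.
\item The relation $<$ is a linear order, and $\mathit{Open}(\beta,\{-hF\})$ for
all $\beta$, where $\{-hF\}$ has the single member $-hF$.
\item If $\mathit{Open}(\beta,\Gamma)$ then $\Gamma$ is not closed. If in
addition $\gamma<\beta$, then $\mathit{Open}(\gamma,\Gamma)$, and every move on a
member of $\Gamma$ has an outcome $\Delta$ such that $\Gamma\cup\Delta$ exists
and $\mathit{Open}(\gamma,\Gamma\cup\Delta)$.
\end{enumerate}

\begin{named}{Countermodel Lemma}
Let $N$ be a countable model of $\theta$ in which $<$ has an infinite descending
sequence. Then, for some $i$ that is not basic, $A_i$ fails in a two-world model
whose domain and functions are those of $U_i$ in $N$. For each fixed $\theta$,
this assertion is provable in $\ACA$.
\end{named}

\begin{pf}
Let $\beta_0>\beta_1>\cdots$ in $N$. List all moves on all assertions of $N$, so
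that each occurs infinitely often. We define $\Gamma_j$ with
$\mathit{Open}(\beta_j,\Gamma_j)$, beginning with $\Gamma_0=\{-hF\}$. If the
$j$th move is on a member of $\Gamma_j$, use (vi) to obtain $\Gamma_{j+1}$ by
adding one of its outcomes. Otherwise let $\Gamma_{j+1}=\Gamma_j$. Let
$\Gamma_\infty$ be the set of all members of the $\Gamma_j$. Every move on a
member of $\Gamma_\infty$ has an outcome contained in $\Gamma_\infty$.

For each world $w$, let $I^w$ be the set of atoms $p$ of $N$ such that
$+w'p\in\Gamma_\infty$ for some $w'\leq w$. By (i), the usual clauses define
satisfaction in $I$ for all formulas of $N$ in $r+1$ steps, and whatever holds at
$h$ holds at $t$. The assertions about atoms in $\Gamma_\infty$ are true in $I$,
because no $\Gamma_j$ is closed. By induction on rank, all assertions in
$\Gamma_\infty$ are true. So $F$ fails at $h$. Modus ponens preserves the
property of holding at $h$, and therefore, by (ii), some $f_{i,A_i}$ fails at
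$h$.

Define a two-world model on the set $U_i$ of $N$ by putting $\bu$ in $P_w$ iff
$f_{i,P(\bx)}(\bu)$ holds at $w$ in $I$. By (iii) and induction on
$B\in\mathcal B_i$, the formula $B(\bu)$ holds at $w$ in this model iff
$f_{i,B}(\bu)$ holds at $w$ in $I$. (For restricted quantifiers, note that a
restrictor has the same extent in both worlds, namely the set of elements at
which its value is $\top$.) Hence $A_i$ fails. By (iv) and the soundness of the
chosen proofs, $i$ is not basic.

The number $r$, the formulas $A_i$ and their chosen proofs are fixed. If least
witnesses are taken, the passage from $\Gamma_j$ to $\Gamma_{j+1}$ is
arithmetical in $N$ and the descending sequence, and the sequence of the
$\Gamma_j$ is obtained from it by primitive recursion. All later definitions are
arithmetical in these data. So the argument can be carried out in $\ACA$.
\end{pf}

The next lemma is a known form of $\Sigma^1_1$ bounding (cf.\ Rathjen 1999). Our
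use of it follows the pattern of the undefinability of well-ordering
(Lopez-Escobar 1966). For a set $X$ of natural numbers, write $m<_Xn$ if
$2^m3^n\in X$.

\begin{named}{Bounding Lemma}
Let $\chi(X)$ be an arithmetical formula with no other free variables. Suppose
that an arithmetical theory $\bS$ proves that $<_X$ has no infinite descending
sequence whenever $\chi(X)$. If $\chi(X)$ is true and $<_X$ is a well-ordering of
type $\lambda$, then $\lambda<|\bS|$.
\end{named}

\begin{pf}
By the normal form theorem (Simpson 2009, Lemma V.1.4), there is a primitive
recursive relation $\rho$ such that $\ACA$ proves
$\chi(X)\lrar\exists g\forall n\,\rho(X[n],g[n])$. Here brackets denote initial
segments, and $X$ is identified with its characteristic function. Consider the
primitive recursive tree of triples $(\xi,\eta,d)$ of sequences of a common
length $n$ such that
\begin{itemize}
\item $\xi$ is binary, and $\rho(\xi[j],\eta[j])$ for all $j\leq n$;
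\item $\xi(2^{d_{j+1}}3^{d_j})=1$ whenever $j+1<n$ and $2^{d_{j+1}}3^{d_j}<n$.
\end{itemize}
An infinite path would give a set $X$ with $\chi(X)$ and a descending sequence in
$<_X$. So $\bS$ proves that there is no path, and hence that the Kleene--Brouwer
ordering of the tree is a well-ordering (Simpson 2009, Lemma V.1.3).

Now let $X$ be as in the statement, with witness $g$. The map that sends a
descending sequence $d$ of length $n$ to $(X[n],g[n],d)$ embeds the tree of
finite descending sequences of $<_X$ into our tree. The root of the former has
rank $\lambda$. So the type of the Kleene--Brouwer ordering is at least
$\lambda+1$.
\end{pf}

\noindent{\bf Proof of the Main Theorem and of the Main Theorem for $\HHT[\bS]$.}
It remains to bound the height of a formula $F$ that has a finite proof.

Suppose first that the proof is in $\HHT$ and $\hgt(F)\geq\omega$. Take
$\lambda=\omega$. By the compactness and L\"owenheim--Skolem theorems, $\theta$
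has a countable model in which $<$ has an infinite descending sequence. All $i$
are basic, so this contradicts the Countermodel Lemma. Together with (S2), this
proves part (a).

Suppose next that the proof is in $\HHT[\bS]$ and $\hgt(F)\geq|\bS|$. Take
$\lambda=|\bS|$, which is countable. Let $\chi(X)$ say that $X$ codes
\begin{itemize}
\item a countable model $N$ of $\theta$ whose order is $<_X$, and
\item for each $i$ that is not basic, an isomorphism between the set $U_i$ of $N$
and the set of codes of ground terms in the signature of $A_i$, with respect to
the function constants in $A_i$.
\end{itemize}
This formula is arithmetical. For each such $i$, the theory $\bS$ proves that
$A_i$ is HHT-valid. By the Countermodel Lemma, $\bS$ therefore proves that $<_X$
has no infinite descending sequence whenever $\chi(X)$. On the other hand, $M$
has a countable elementary substructure that contains all ordinals below
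$\lambda$ and all of $U_i$ for each $i$ that is not basic. A code $X$ of this
substructure satisfies $\chi$, and $<_X$ has type $\lambda$. The Bounding Lemma
gives $\lambda<|\bS|$, a contradiction.

Part (b) now follows from (S1) and $|\ACA|=\varepsilon_0$. For part (c), every
theorem of $\HHT^2+\DCA$ is a theorem of $\HHT[\ZZ]$, by the Theorem on
$\HHT^2+\DCA$ and (S2).\hfill$\Box$

\subsection{Heights and Stages}

\noindent{\bf Proof of the Theorem on Definite Programs.}
Let $\kappa$ be the stage of $D$, and let $F$ be $\Pi^\land\rar D^\land$. By
intuitionistic propositional logic, (\ref{red}) has a finite proof iff $F$ does.
We will show that
\begin{equation}\label{bounds}
\hgt(F)\leq3\cdot\kappa+2\qquad\hbox{and}\qquad\kappa\leq3^{\hgt(F)}.
\end{equation}
This suffices, because each threshold is a limit ordinal closed under
$\alpha\mapsto3^\alpha$. For $|\bS|$ the closure follows from the fact that
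$\ACA$ proves that exponentiation preserves well-orderings (Hirst 1994).

For the first inequality, we check by induction on $\delta$ that a set containing
$+w\Pi^\land$ and $-wp$, with $p\in\stage\delta$, is $(3\cdot\delta)$-refutable.
One move selects a rule $B^\land\rar p$ with $B\subseteq\stage\gamma$ and
$\gamma<\delta$. A second move gives either $+wp$, which closes the set, or
$-wB^\land$. A third gives $-wq$ with $q\in B$, and the induction hypothesis
applies. Two more moves, on $-hF$ and on $-wD^\land$, account for the bound.

The second inequality is proved by the usual boundedness argument (cf.\ Pohlers
2009). Call $\Gamma$ \emph{$(\delta,\alpha)$-good} if
$D\not\subseteq\stage{(\delta+3^\alpha)}$ and each member of $\Gamma$ is one of
the following:
\begin{itemize}
\item $-hF$, $\;+t\Pi^\land$, or $+tK$ with $K\in\Pi$;
\item $+tp$ with $p\in\stage\delta$;
\item $-tp$ with $p\notin\stage{(\delta+3^\alpha)}$, or $-tB^\land$ for a set of
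atoms $B\not\subseteq\stage{(\delta+3^\alpha)}$.
\end{itemize}
Such a set is not closed, and it is $(\delta,\beta)$-good for all $\beta<\alpha$.
We show by induction on $\alpha$, for all $\delta$, that it is not
$\alpha$-refutable.

A move on $-hF$, $+t\Pi^\land$ or $-tB^\land$ has an outcome that keeps the set
$(\delta,\alpha)$-good, so it cannot witness refutability. Consider the move on
$+t(B^\land\rar p)$, and suppose that both resulting sets are $\beta$-refutable
for some $\beta<\alpha$. If $B\not\subseteq\stage{(\delta+3^\beta)}$ then
$\Gamma\cup\{-tB^\land\}$ is $(\delta,\beta)$-good. Otherwise
$p\in\stage{\delta'}$ for $\delta'=\delta+3^\beta+1$. Since
$\delta'+3^\beta\leq\delta+3^\alpha$, the set $\Gamma\cup\{+tp\}$ is then
$(\delta',\beta)$-good. Both cases contradict the induction hypothesis.

If $3^\alpha<\kappa$ then $\{-hF\}$ is $(0,\alpha)$-good, so that
$\hgt(F)>\alpha$. This proves (\ref{bounds}).\hfill$\Box$

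\section{Conclusion}

When instances of first-order theorems may be combined by modus ponens, the
soundness theorems of Harrison, Lifschitz and Michael have exact converses.
Whether an infinitary formula has a finite proof depends only on its height. The
syntactic uniformity of instances is then no restriction at all. The second-order
axioms of $\HHT^2$ add nothing by themselves, but together with $\DCA$ they give
the strength of classical second-order arithmetic. Some strongly equivalent
finite programs with a single local variable are beyond even that.

The substitution in the Reflection Lemma describes a tableau, and it need not be
computable. The positive halves of the main theorems therefore say that finite
proofs exist, and do not provide a procedure for finding or checking the
substitutions. The negative halves remain true under any restriction on
substitutions, and the Theorem on $\HHT^2+\DCA$ does not involve them. We have
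not determined which formulas have finite proofs with computable substitutions,
or what happens when all HHT-valid formulas over uncountable signatures are
admitted as axioms.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

{\sc Apt, K. and Plotkin, G.} 1986. Countable nondeterminism and random
assignment. {\em Journal of the ACM\/} 33, 724--767.

{\sc Cook, S.} 1975. Feasibly constructive proofs and the propositional calculus.
In {\em Proceedings of the ACM Symposium on Theory of Computing}, 83--97.

{\sc Fandinno, J. and Lifschitz, V.} 2023. Omega-completeness of the logic of
here-and-there and strong equivalence of logic programs. In {\em Proceedings of
KR 2023}.

{\sc Fandinno, J. and Lifschitz, V.} 2025. Deductive systems for logic programs
with counting. arXiv:2511.19565.

{\sc Friedman, H.} 1978. Classically and intuitionistically provably recursive
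functions. In {\em Higher Set Theory}. Springer, 21--27.

{\sc Gebser, M., Harrison, A., Kaminski, R., Lifschitz, V., and Schaub, T.} 2015.
Abstract Gringo. {\em Theory and Practice of Logic Programming\/} 15, 449--463.

{\sc Gentzen, G.} 1943. Beweisbarkeit und Unbeweisbarkeit von Anfangsf\"allen der
transfiniten Induktion in der reinen Zahlentheorie. {\em Mathematische
Annalen\/} 119, 140--161.

{\sc Harrison, A., Lifschitz, V., and Michael, J.} 2016. Proving infinitary
formulas. {\em Theory and Practice of Logic Programming\/} 16. arXiv:1608.01626.

{\sc Harrison, A., Lifschitz, V., Pearce, D., and Valverde, A.} 2017. Infinitary
equilibrium logic and strongly equivalent logic programs. {\em Artificial
Intelligence\/} 246, 22--33.

{\sc Harrison, A., Lifschitz, V., and Truszczynski, M.} 2015. On equivalence of
infinitary formulas under the stable model semantics. {\em Theory and Practice of
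Logic Programming\/} 15, 18--34.

{\sc Hirst, J.} 1994. Reverse mathematics and ordinal exponentiation. {\em Annals
of Pure and Applied Logic\/} 66, 1--18.

{\sc Kirby, L. and Paris, J.} 1982. Accessible independence results for Peano
arithmetic. {\em Bulletin of the London Mathematical Society\/} 14, 285--293.

{\sc Lifschitz, V.} 2021. Here and there with arithmetic. {\em Theory and
Practice of Logic Programming\/} 21. arXiv:2108.03187.

{\sc Lifschitz, V., Pearce, D., and Valverde, A.} 2007. A characterization of
strong equivalence for logic programs with variables. In {\em Proceedings of
LPNMR 2007}, 188--200.

{\sc Lopez-Escobar, E.} 1966. On defining well-orderings. {\em Fundamenta
Mathematicae\/} 59, 13--21.

{\sc Paris, J. and Wilkie, A.} 1985. Counting problems in bounded arithmetic. In
{\em Methods in Mathematical Logic}. Springer, 317--340.

{\sc Pearce, D., de Guzm\'an, I., and Valverde, A.} 2000. A tableau calculus for
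equilibrium entailment. In {\em Proceedings of TABLEAUX 2000}, 352--367.

{\sc Pearce, D., Tompits, H., and Woltran, S.} 2001. Encodings for equilibrium
logic and logic programs with nested expressions. In {\em Proceedings of EPIA
2001}, 306--320.

{\sc Pohlers, W.} 2009. {\em Proof Theory: The First Step into Impredicativity}.
Springer.

{\sc Rathjen, M.} 1999. The realm of ordinal analysis. In {\em Sets and Proofs}.
Cambridge University Press, 219--279.

{\sc Simpson, S.} 2009. {\em Subsystems of Second Order Arithmetic}, 2nd ed.
Cambridge University Press.

{\sc Truszczynski, M.} 2012. Connecting first-order ASP and the logic FO(ID)
through reducts. In {\em Correct Reasoning}. Springer, 543--559.

{\sc Walsh, J.} 2023. Characterizations of ordinal analysis. {\em Annals of Pure
and Applied Logic\/} 174. arXiv:2209.09765.

\endgroup
\end{document}
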